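\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\LW}{\mathrm{LW}}
\newcommand{\OPT}{\mathrm{OPT}_{\mathrm{LW}}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\topr}{\operatorname{top}_r}

\title{Pacing Equilibria with Inexact Black-Box Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Platforms that pace budgets often choose allocations with an optimization solver. If the solver maximizes the total bid exactly and buyers pay their bids, then the pacing equilibrium is unique, solves a convex program, and earns at least half of the optimal liquid welfare. We ask what remains when the solver is only guaranteed to reach a $1-\varepsilon$ fraction of the optimum, for a fixed $\varepsilon\in(0,1/2]$. We study auctions with $n$ bidders, linear values, and downward-closed convex feasible sets. We allow every randomized, individually rational mechanism that is run separately in each auction, sees only the bids, and learns about the feasible set through polynomially many solver calls.

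If such a mechanism has at most one pacing equilibrium in every market, then in the worst case its revenue falls short of the optimal liquid welfare by a factor $\tilde\Omega(\sqrt n)$, and its liquid welfare by a factor $\tilde\Omega(n^{1/3})$. Both exponents are tight, and one mechanism attains them simultaneously. Giving up uniqueness does not restore tractability. For every such mechanism that loses at most a factor $n^{1/100}$ in revenue, finding an $n^{-2}$-approximate pacing equilibrium takes $2^{\Omega(n^{1/100})}$ solver calls, in markets with continuous values that combine the mechanism with single-item first-price auctions.
\end{abstract}

\section{Introduction}

An advertising platform that fills a page must choose among ads of different sizes and formats, subject to rules about which of them may appear together. Similar packing problems arise when a platform assigns computing capacity or matches requests to providers. These problems are often NP-hard and must be solved quickly. The platform therefore uses a solver that returns a solution close to the optimum.

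The buyers in these markets have budgets that span many auctions. Under \emph{multiplicative pacing}, the platform scales all values of a buyer by one multiplier in $[0,1]$. A \emph{pacing equilibrium} is a vector of multipliers at which nobody overspends and only buyers who exhaust their budgets are scaled down. In single-item first-price auctions the equilibrium is unique and solves a convex program \citep{conitzer2022a}. In second-price auctions there can be several equilibria \citep{conitzer2022b}, and finding one is PPAD-hard \citep{chen2024}.

\citet{afiouni2026a} recently carried the first-price theory over to optimization-based allocation. If the mechanism maximizes the total bid over a convex set and charges buyers their bids, then the equilibrium is unique, solves an Eisenberg--Gale-type program, and has revenue at least half of the optimal liquid welfare. The equilibrium can be computed with nothing more than calls to the platform's solver.

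This theory needs the solver to be exact. With an inexact solver the revenue guarantee degrades gracefully, but the convex program is lost. One would hope to repair this without opening the solver. The platform could call it many times, perturb or round the bids, average the answers, add a regularizer, or change the payment rule. This leads to the question we study:
\begin{quote}
\textit{Can a nearly optimal solver be turned into a nearly optimal mechanism whose pacing equilibrium is unique, or at least easy to find?}
\end{quote}
For mechanisms that treat the solver as a black box and handle each auction separately, both answers are no. For uniqueness we determine the unavoidable loss up to logarithmic factors.

\subsection{Contributions}

Each auction has $n$ bidders with linear values and a downward-closed convex feasible set. A \emph{black-box mechanism} receives the bids of one auction, calls a $(1-\varepsilon)$-approximate solver, and outputs an allocation and individually rational payments. It may be randomized and adaptive, and its computation is unrestricted. In this summary $\varepsilon\in(0,1/2]$ is fixed and the number of calls is polynomial in $n$. Losses are worst-case ratios to the optimal liquid welfare.

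\subsubsection{The cost of uniqueness.}
Every black-box mechanism that has at most one pacing equilibrium in every market loses a factor $\tilde\Omega(\sqrt n)$ in revenue and $\tilde\Omega(n^{1/3})$ in liquid welfare (Theorem~\ref{thm:lower}). We assume no payment format, continuity, symmetry, or scale invariance. For comparison, implementing the solver's answer and charging bids loses a factor of at most $3$. The revenue bound also holds if uniqueness is replaced by any one of the three payment monotonicity assumptions of \citet{afiouni2026a} (Remark~\ref{rem:assumptions}).

\subsubsection{A mechanism that matches both bounds.}
We give a deterministic black-box mechanism that makes $O(n^2\log n)$ calls and whose equilibrium is unique and solves a convex program (Theorem~\ref{thm:upper}). It loses $O(\sqrt n)$ in revenue and $O(n^{1/3})$ in liquid welfare. It gives part of the allocation away for free. Some departure from pay-your-bid pricing is necessary, because under that rule equilibrium revenue and liquid welfare coincide.

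\subsubsection{The cost of computation.}
Take any black-box mechanism that loses at most $n^{1/100}$ in revenue. We construct markets, consisting of runs of that mechanism on continuously distributed values and of single-item first-price auctions, in which finding an $n^{-2}$-approximate equilibrium takes $2^{\Omega(n^{1/100})}$ solver calls (Theorem~\ref{thm:hard}). The bound holds for centralized randomized algorithms. We have not optimized the exponent $1/100$.

\subsection{Implications for Platform Design}

A bound on the optimality gap, even one as small as one percent, does not certify that pacing will have a unique or computable outcome. No generic layer between the bids and the solver can supply that certificate at a constant-factor cost. A platform that wants these guarantees has to use something outside our model. It can exploit the structure of its allocation problem, for example by optimizing exactly over a convex relaxation that it knows how to round. It can also drive the gap down as $n$ grows, or share information across auctions. Our lower bounds use adversarial solvers, so they do not predict how any particular solver behaves.

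\subsection{Additional Related Literature}

First-price pacing dynamics go back to \citet{borgs2007}, and \citet{xie2026} compute multi-slot first-price equilibria at scale. For second-price auctions, \citet{chenli2025} and \citet{liu2026} strengthen the hardness result of \citet{chen2024}, while \citet{afiouni2026b} give conditions on the market that restore uniqueness and convergence. Each of these hardness results concerns a given auction format. Ours apply to every format that can be built on the solver.

The closest lower bounds come from black-box reductions for truthfulness. \citet{chawla2012} prove a polynomial loss for single-parameter problems that are not downward closed. With downward closure and binary allocations, truthfulness costs only a factor logarithmic in the range of values \citep{babaioff2009}; see \citet{suksompong2017} for limits in that setting. \citet{gergatsouli2019} prove a polynomial loss in expected welfare under a prior for transformations that are maximal in distributional range, even with downward closure. These are the allocation rules of bid-maximizing mechanisms, so their result already points to an obstacle for one approach to our question. Theorem~\ref{thm:lower} assumes only uniqueness of equilibrium, holds for solvers that are nearly optimal on every input, and has tight exponents. Maximal-in-distributional-range rules do exist given more structure, such as an algorithm that verifies an integrality gap \citep{lavi2011} or an FPTAS for a packing problem \citep{dughmi2014}.

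We borrow several ideas. Hiding overlapping planted allocations behind a solver that tests its queries is due to \citet{chawla2012}. Amplifying a constant gap along a sequence of instances is due to \citet{dughmi2011}. The revenue half of Theorem~\ref{thm:upper} is in the spirit of the valuation sketches of \citet{badanidiyuru2012}. Theorem~\ref{thm:hard} uses the averaging technique of \citet{daskalakis2009} and \citet{chen2009}, a unary encoding as in \citet{deligkas2024}, and the auxiliary rival with which \citet{chenli2025} bound multipliers from below.

\section{Model}\label{sec:model}

An auction has $n\ge3$ \emph{seats} and a \emph{feasible set} $X\subseteq[0,1]^n$ that is nonempty, compact, convex, and downward closed. The buyer in seat $i$ has value $v_ix_i$ for the allocation $x\in X$. For $\beta\in\R^n_{\ge0}$, let $h_X(\beta)=\max_{x\in X}\beta\cdot x$. Fix $\varepsilon\in(0,1/2]$. An \emph{$\varepsilon$-solver} for $X$ is a map $A:\R^n_{\ge0}\to X$ such that
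\[
\beta\cdot A(\beta)\ge(1-\varepsilon)h_X(\beta)\qquad\text{for all }\beta.
\]
All maps are assumed measurable.

\begin{definition}[Black-box mechanism]
A black-box mechanism $\M$ with $Q\ge1$ calls is a randomized procedure that receives bids $b\in\R^n_{\ge0}$ and makes at most $Q$ adaptive calls to a solver $A$. It has no other input. Whenever $A$ is an $\varepsilon$-solver for a feasible set $X$, it outputs $x\in X$ and payments $0\le p_i\le b_ix_i$. We write $p_i(b;A)$ for the expected payment of seat $i$, and $p_G(b;A)=\sum_{i\in G}p_i(b;A)$.
\end{definition}

A \emph{market} has finitely many buyers $a$ with budgets $B_a>0$, and a finite measure over auctions. Each auction specifies a feasible set, an $\varepsilon$-solver, $n$ distinct buyers for its seats, and their values. A market is \emph{finite} if it is a finite list of auctions of mass one. Under multipliers $\alpha$, buyer $a$ bids $\alpha_av_i$ when she holds seat $i$, and $\M$ is run separately in each auction. Let $P_a(\alpha)$ and $V_a(\alpha)$ be her total expected payment and value. The next definition follows \citet{afiouni2026a}.

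\begin{definition}[Pacing equilibrium]
A vector $\alpha$ with entries in $[0,1]$ is a pacing equilibrium if, for every buyer $a$, we have $P_a(\alpha)\le B_a$, and $P_a(\alpha)<B_a$ implies $\alpha_a=1$. It is a $\gamma$-approximate pacing equilibrium if $P_a(\alpha)\le(1+\gamma)B_a$, and $P_a(\alpha)\le(1-\gamma)B_a$ implies $\alpha_a\ge1-\gamma$.
\end{definition}

Revenue is $\Rev=\sum_aP_a$ and liquid welfare is $\LW=\sum_a\min\{B_a,V_a\}$. Let $\OPT$ be the largest liquid welfare of a feasible allocation. At an equilibrium $\Rev\le\LW$, with equality if buyers pay their bids.

\begin{definition}[Ratios]
$\M$ has \emph{revenue ratio} $C$ if $\Rev\ge\OPT/C$ at every pacing equilibrium of every finite market. It has \emph{welfare ratio} $C$ if the same holds with $\LW$ in place of $\Rev$.
\end{definition}

Two simple inequalities will be useful. In a single auction with values $b$ and very large budgets, $\alpha=\mathbf 1$ is an equilibrium. Hence a mechanism with revenue ratio $C$ satisfies
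\begin{equation}\label{eq:rev}
p_{[n]}(b;A)\ge h_X(b)/C\qquad\text{for all }X,\ A,\ b.
\end{equation}
Next, consider an equilibrium of a finite market. The buyers who exhaust their budgets contribute at most $\Rev$ to $\OPT$, and all others bid their values. Therefore
\begin{equation}\label{eq:opt}
\OPT\le\Rev+\sum_{\text{auctions}}h_X(b).
\end{equation}
In particular, implementing $A(b)$ and charging bids has revenue ratio $1+1/(1-\varepsilon)\le3$.

\section{Solvers That Detect Small Changes in Bids}\label{sec:solvers}

Both lower bounds use one construction. We plant a valuable allocation that a mechanism can find only through queries that are correlated with its bids. Such a query carries a statistical trace of the bids. The solver uses the trace to tell nearby bid profiles apart, and it returns a slightly worse allocation at some of them. At each of these profiles, the answers look to the mechanism like those of an exact solver.

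\paragraph{Parameters.}
Throughout, let
\[
\ell=\ln n,\qquad k=\lceil2\ell/\varepsilon\rceil,\qquad \lambda_j=\tfrac18(1-\varepsilon/2)^j\quad(0\le j\le k),
\]
so that $\lambda_k\le1/(8n)$. The construction depends on a real $t\in(0,\varepsilon/2]$ and integers $L$ and $r$, which each application chooses. Put
\[
z=e^{-t},\qquad g=1-e^{-t/\ell}\ge\frac{t}{2\ell},\qquad\theta=(1-g)z,\qquad\sigma=\frac{8z^L}{g}.
\]
We require
\begin{equation}\label{eq:req}
1\le tL\le\ell,\qquad\sigma\le1/2,\qquad2\le r\le n.
\end{equation}

\subsection{Planted Allocations}

Each seat gets a \emph{depth} $d_i\in\mathbb Z_{\ge0}$. Its bid and its planted allocation will both scale with $z^{d_i}$. A distribution $\pi$ with full support on $\mathbb Z_{\ge0}$ is \emph{admissible} if, with $\pi(-1)=0$,
\[
\pi(d-1)\le\theta\,\pi(d)\ \text{ for }0\le d\le L,\qquad\pi(d-1)\le2\pi(d)\ \text{ for all }d\ge0.
\]
Let $\pi_0(d)$ be proportional to $\theta^{L-d}$ for $d\le L$ and to $2^{L-d}$ for $d>L$. This distribution is admissible. Let $w_1=\E z^d$ and $w_2=\E z^{2d}$ for $d\sim\pi_0$.

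\begin{lemma}[Moments]\label{lem:moments}
$w_2\ge z^L/61$ and $w_2\le w_1\le61\ell w_2$.
\end{lemma}

Let $\topr(\beta)$ be the sum of the $r$ largest entries of $\beta$. The \emph{baseline} feasible set and its support function are
\[
X_0=[0,\sigma]^n+\tfrac12\{x\in[0,1]^n:\|x\|_1\le r\},\qquad h_0(\beta)=\sigma\|\beta\|_1+\tfrac12\topr(\beta).
\]
Fix an exact solver $A_0$ for $X_0$. For $y\in[0,1]^n$ and $0<\lambda\le1/8$, define
\[
X_{y,\lambda}=\conv\bigl(X_0\cup\{x:0\le x\le\lambda y\}\bigr),\qquad
A_{y,\lambda}(\beta)=\begin{cases}\lambda y&\text{if }\lambda\,\beta\cdot y>h_0(\beta),\\A_0(\beta)&\text{otherwise.}\end{cases}
\]
Then $X_{y,\lambda}$ is a feasible set and $A_{y,\lambda}$ is an exact solver for it.

\subsection{Probes and Switching Solvers}

A \emph{probe} is given by depths $d$, disjoint sets $I_0$ of \emph{reference seats} and $I$ of \emph{signal seats}, and a number $\omega\in(0,1]$. Let $\hat\beta$ be the query $\beta$ with its $r$ largest entries set to zero, with ties broken by index. The probe reports \emph{high} if
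\[
\sum_{i\in I}\hat\beta_iz^{d_i}\ \ge\ (1-g/2)\,\omega\sum_{i\in I_0}\hat\beta_iz^{d_i},
\]
and \emph{low} otherwise. If the signal seats lower their bids by the factor $z$, they appear one level deeper than they are. Deeper levels are more crowded, so the signal seats then receive a smaller share of a query's weight. The next lemma makes this precise.

\begin{lemma}[Probes are accurate]\label{lem:probe}
Let $\pi$ be admissible. Fix apparent depths $\tilde d\in\mathbb Z_{\ge0}^n$, let $y_i=z^{\tilde d_i}$, and fix $q\in[0,1]^n$ with $q_i\ge1/2$ for all but at most one $i$. Suppose that the seats independently join $I_0$, $I$, or neither. Seat $i$ joins $I_0$ with probability $q_i$, and then $d_i=\tilde d_i$. Suppose also that one of the following holds.
\begin{itemize}
\item \emph{(High state).} Each seat $i$ joins $I$ with probability $\omega q_i$, and then $d_i=\tilde d_i$.
\item \emph{(Low state).} Each seat $i$ joins $I$ with probability $\omega q_i\,\pi(\tilde d_i-1)/\pi(\tilde d_i)$, and then $d_i=\tilde d_i-1$.
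\end{itemize}
On any fixed $\beta$ with $\beta\cdot y>4h_0(\beta)$, the probe misreports the state with probability at most
\[
\varphi:=4\exp(-g^2\omega r/800).
\]
\end{lemma}

Given depths $d$ and an index $j<k$, let $\bar y_i=z^{d_i}$. A \emph{switching solver} applies some probes to each query. From their reports it selects $y'$ with $z\bar y\le y'\le\bar y$ and $\lambda'\in\{\lambda_j,\lambda_{j+1}\}$, and it answers the query as $A_{y',\lambda'}$ does.

\begin{lemma}[Switching is not noticed]\label{lem:switch}
A switching solver is an $\varepsilon$-solver for $X_{\bar y,\lambda_j}$. Moreover, fix bids $b$ and a pair $(y,\lambda)$. Consider a random switching solver with $s$ probes, each of which satisfies the hypotheses of Lemma~\ref{lem:probe} for this $y$, and suppose that it selects $(y,\lambda)$ when all reports are correct. Run $\M$ on $b$ with this solver and with $A_{y,\lambda}$, using the same coins. The two runs are identical except with probability at most $sQ\varphi$.
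\end{lemma}

\section{The Cost of Uniqueness}\label{sec:unique}

\subsection{Lower Bounds}

\begin{theorem}[Uniqueness forces a polynomial loss]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge3$ and $\varepsilon\in(0,1/2]$, and let $\M$ be a black-box mechanism with $Q$ calls that has at most one pacing equilibrium in every finite market. Put
\[
\Gamma=\frac{\varepsilon^2}{\ln^4n}\sqrt{\frac{n}{\ln(nQ)}}.
\]
Then every revenue ratio of $\M$ is at least $c\,\Gamma$, and every welfare ratio of $\M$ is at least $c\,\Gamma^{2/3}$.
\end{theorem}

For fixed $\varepsilon$, a constant ratio therefore needs $\exp(\tilde\Omega(n))$ calls per auction. With polynomially many calls, the loss is polynomial even for $\varepsilon=n^{-1/5}$.

The proof first turns uniqueness into a property of a single auction. Call $\M$ \emph{group monotone} if
\[
p_{[n]}(s\,b_G,b_{-G};A)\ge p_G(b;A)
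\]
for every $\varepsilon$-solver $A$, all bids $b$, every $G\subseteq[n]$, and every $s>1$. That is, after a group scales up its bids, total revenue is at least what the group paid before.

\begin{lemma}\label{lem:group}
If $\M$ is not group monotone, then some finite market with $n$ buyers and at most $n$ auctions has two pacing equilibria.
\end{lemma}

\begin{proposition}\label{prop:chain}
If a group monotone black-box mechanism with $Q$ calls satisfies \eqref{eq:rev}, then $C=\Omega(\Gamma)$, with an absolute implied constant.
\end{proposition}

To prove the proposition we follow a random sequence of $k+1$ auctions. In each step almost all seats raise their bids slightly, and the planted allocation shrinks by a factor $1-\varepsilon/2$. A switching solver joins each pair of consecutive auctions into one, so group monotonicity prevents revenue from falling much. At the end the planted allocation has nearly vanished, and the baseline cannot support the revenue that the mechanism must still collect.

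\begin{remark}\label{rem:assumptions}
Assumptions 2 and 3 of \citet{afiouni2026a} are collective strict monotonicity and monotone revenue. Each implies group monotonicity directly. Their Assumption 1 says that a buyer's payment does not fall when her opponents lower their bids. The proof of Proposition~\ref{prop:chain} covers this case too, with one change noted there. So each of the three assumptions, imposed on the expected payments of a single auction, forces a revenue ratio of $\Omega(\Gamma)$.
\end{remark}

\subsection{A Matching Mechanism}

Let $\mathbf e_i$ be the $i$th unit vector and let $u_i=A(\mathbf e_i)_i$. Then $u_i\mathbf e_i\in X$, and $x_i\le2u_i$ for all $x\in X$. Seats with $u_i=0$ can receive nothing, and we ignore them. The mechanism uses approximately proportionally fair allocations.

\begin{lemma}[Fair points]\label{lem:fair}
Given a probability vector $q$ on the seats, a deterministic procedure with $O(n^2\log n)$ calls finds a positive vector $f(q)\in X$ such that $\sum_iq_ix_i/f_i(q)\le6$ for all $x\in X$.
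\end{lemma}

The mechanism $\M^\star$ proceeds as follows.
\begin{enumerate}
\item Compute $\bar x=f(q)$ for the uniform vector $q$, and let $Y=\conv\{\bar x,u_1\mathbf e_1,\dots,u_n\mathbf e_n\}$. This set does not depend on the bids.
\item Choose $x^{\mathrm{paid}}\in\arg\max_{x\in Y}b\cdot x$.
\item Compute $x^{\mathrm{free}}=f(q)$ for $q_i=b_i\bar x_i/(b\cdot\bar x)$. If $b\cdot\bar x=0$, take $x^{\mathrm{free}}=0$.
\item Allocate $\frac12(x^{\mathrm{paid}}+x^{\mathrm{free}})$ and charge seat $i$ the amount $\frac12b_ix^{\mathrm{paid}}_i$.
\end{enumerate}

\begin{theorem}[Both exponents are attained]\label{thm:upper}
For every $\varepsilon\le1/2$, the mechanism $\M^\star$ makes $O(n^2\log n)$ calls. Every finite market has a pacing equilibrium under appropriate tie-breaking in Step~2. All equilibria, under all ways of breaking these ties, have the same multipliers, and these solve a convex program. Every equilibrium satisfies
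\[
\OPT\le(1+14\sqrt n)\,\Rev\qquad\text{and}\qquad\OPT\le38\,n^{1/3}\,\LW.
\]
\end{theorem}

\section{The Cost of Computation}\label{sec:hard}

A platform might accept several equilibria if it could find one of them. We now consider algorithms that know $\M$, the budgets, the distribution of auctions, and even the feasible sets. They may choose any auction and call its solver on any vector. We count only these calls.

\begin{theorem}[Equilibria are hard to find]\label{thm:hard}
Fix $\varepsilon\in(0,1/2]$ and let $n$ be sufficiently large. Let $\M$ be a black-box mechanism with at most $2^{n^{1/100}}$ calls and revenue ratio at most $n^{1/100}$. There is a family of markets, differing only in their solvers, with the following properties.
\begin{enumerate}
\item Each market has at most $n^4$ buyers and a continuum of auctions of total mass $n^{O(1)}$. Values lie in $[0,1]$ and budgets are at least $1/n$. Each auction is either run by $\M$ or is a single-item first-price auction with two bidders. An exact pacing equilibrium exists.
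\item Every randomized algorithm that finds an $n^{-2}$-approximate pacing equilibrium in each of these markets with probability at least $2/3$ makes $2^{\Omega(n^{1/100})}$ solver calls in the worst case.
\end{enumerate}
\end{theorem}

We reduce from the following result of \citet{babichenko2016}, which extends the deterministic bound of \citet{hirsch1989}.

\begin{fact}\label{fact:brouwer}
There are absolute constants $L_0,\varepsilon_0>0$ such that the following holds. Suppose a randomized algorithm can evaluate an unknown map $F:[0,1]^N\to[0,1]^N$ that is $L_0$-Lipschitz in $\ell_\infty$, and for every such map it finds $u$ with $\|F(u)-u\|_\infty\le\varepsilon_0$ with probability at least $2/3$. Then it makes $2^{\Omega(N)}$ evaluations in the worst case.
\end{fact}

In the reduction, groups of buyers store bits in their multipliers. A switching solver reads the bits, evaluates $F$ once, and chooses the size of the planted allocation accordingly. A mechanism with good revenue must charge more for a larger allocation at some scale. The buyers who store bits hold so few seats that the mechanism cannot tell them from the other participants. Their spending therefore follows $F$.

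\begin{remark}
The continuum of auctions is not what makes these markets hard. By part~1, polynomially many sampled auctions estimate every buyer's spending at given multipliers to any inverse-polynomial fraction of her budget.
\end{remark}

\section{Conclusion}

With an exact solver, first-price pacing has a unique, computable, and approximately efficient equilibrium. With any fixed optimality gap, no per-auction black-box mechanism with polynomially many calls keeps this combination. Uniqueness costs a factor $\tilde\Theta(\sqrt n)$ in revenue and $\tilde\Theta(n^{1/3})$ in liquid welfare, and tractability costs a polynomial factor in revenue.

We do not know the best exponent in Theorem~\ref{thm:hard}, or the largest gap $\varepsilon(n)$ that permits uniqueness at a constant ratio. It would also be interesting to prove similar bounds for a natural explicit allocation problem, such as combinatorial auctions with submodular values.

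\appendix
\section{Missing Proofs}

\subsection{Missing Proofs from Section~\ref{sec:solvers}}

\subsubsection{Proof of Lemma~\ref{lem:moments}}
\begin{proof}
The normalizing constant of $\pi_0$ is
\[
Z=1+\sum_{d=0}^L\theta^{L-d}\le1+\frac1{1-z}\le2+\frac1t\le\frac3t.
\]
Since $\theta\le z$ and $1\le L\le\ell/t$, we have $Zw_1\le(L+2)z^L\le3\ell z^L/t$. Also $\theta^L=z^Le^{-tL/\ell}\ge z^L/e$. There are at least $1/t$ integers $d\in[0,1/t]$. Each is at most $L$ and contributes at least $\theta^Le^{-2}$ to $Zw_2$. Hence $Zw_2\ge z^L/(e^3t)$. The claims follow from $3e^3<61$ and $z^{2d}\le z^d$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:probe}}
\begin{proof}
Let $a=\|\hat\beta\|_\infty$, so that $\topr(\beta)\ge ra$. Since $y\le\mathbf 1$ and $\beta\cdot y>4h_0(\beta)$,
\[
\hat\beta\cdot y\ge\beta\cdot y-\topr(\beta)>4\sigma\|\beta\|_1+ra.
\]
In particular $a>0$. Put $\mu=\sum_iq_i\hat\beta_iy_i$. Using $r\ge2$,
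\begin{equation}\label{eq:mu}
\mu\ge\tfrac12(\hat\beta\cdot y-a)\ge2\sigma\|\beta\|_1+ra/4.
\end{equation}
Let $T_0=\sum_{i\in I_0}\hat\beta_iz^{d_i}$ and $T=\sum_{i\in I}\hat\beta_iz^{d_i}$. Each is a sum of independent variables in $[0,a]$. We have $\E T_0=\mu$, and in the high state $\E T=\omega\mu$.

In the low state, a seat with $\tilde d_i\le L$ contributes at most $\omega(\theta/z)q_i\hat\beta_iy_i$ to $\E T$. A seat with $\tilde d_i>L$ contributes at most $2\omega\beta_iz^L$. By \eqref{eq:mu} and the definition of $\sigma$,
\[
\E T\le\omega\bigl((1-g)\mu+2z^L\|\beta\|_1\bigr)\le(1-7g/8)\,\omega\mu.
\]

By Bernstein's inequality, a sum of independent variables in $[0,a]$ with mean at most $m$ deviates from its mean by $gm/8$ or more with probability at most $2\exp(-g^2m/(192a))$. Since $\mu/a\ge r/4$ and $\omega\le1$, with probability at least $1-\varphi$ we have both $|T_0-\mu|<g\mu/8$ and $|T-\E T|<g\omega\mu/8$. The threshold $(1-g/2)\omega T_0$ then lies between $(1-5g/8)\omega\mu$ and $(1-3g/8)\omega\mu$. In the high state $T\ge(1-g/8)\omega\mu$, and in the low state $T\le(1-3g/4)\omega\mu$. In both cases the report is correct.
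\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:switch}}
\begin{proof}
Every selectable pair satisfies $(1-\varepsilon)\lambda_j\bar y\le\lambda'y'\le\lambda_j\bar y$, because $z\ge1-\varepsilon/2$. So every answer lies in $X_{\bar y,\lambda_j}$. Its value $\max\{h_0(\beta),\lambda'\beta\cdot y'\}$ is at least $1-\varepsilon$ times the optimum $\max\{h_0(\beta),\lambda_j\beta\cdot\bar y\}$.

For the second claim, fix the coins of $\M$. This fixes the at most $Q$ queries of the run with $A_{y,\lambda}$. The two runs are identical if the switching solver gives the same answers to these queries. Every selectable $y'$ satisfies $y'\le\bar y\le y/z\le2y$. So if $\beta\cdot y\le4h_0(\beta)$, then $\lambda'\beta\cdot y'\le h_0(\beta)$ for every selectable pair, and both solvers answer $A_0(\beta)$. On any other query the solvers agree unless a probe misreports. Lemma~\ref{lem:probe} and a union bound complete the proof.
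\end{proof}

\subsection{Missing Proofs from Section~\ref{sec:unique}}

\subsubsection{Proof of Lemma~\ref{lem:group}}
\begin{proof}
Let $A,b,G,s$ violate group monotonicity, and put $b'=(s\,b_G,b_{-G})$. Then
\[
0\le p_G(b';A)\le p_{[n]}(b';A)<p_G(b;A)=:B.
\]
Take $|G|$ auctions, each with solver $A$ and values $b'$. The seats outside $G$ are held by fixed buyers with very large budgets. The other $|G|$ buyers have budget $B$ and rotate cyclically through the seats of $G$, so that each holds each of these seats once.

Give the fixed buyers multiplier $1$. If all rotating buyers have multiplier $1/s$, the bids are $b$ in every auction and each rotating buyer spends exactly $B$. If they all have multiplier $1$, the bids are $b'$ and each spends less than $B$. Both vectors are pacing equilibria.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:chain}}
\begin{proof}
\emph{Step 1 (parameters).}
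Let $\Lambda=\ln(nQ)$ and $\Delta=\ell^2k^2\sqrt{\Lambda/n}$. Since $k\le3\ell/\varepsilon$, we have $\Delta\le9/\Gamma$, and it suffices to show $1/C=O(\Delta)$. As $C\ge1$, we may assume that $\Delta$ is below a small absolute constant. In particular $4\le k\le n$. Set
\[
t=\rho=1/k,\qquad r=\bigl\lceil1600\Lambda/(g^2\rho)\bigr\rceil=O(\ell^2k^3\Lambda),
\]
and let $L$ be the least integer with $z^L\le k\sqrt{\Lambda/n}$. Then $z^L\ge\frac k2\sqrt{\Lambda/n}\ge1/n$ and $z^L\le\Delta$. Also $\sigma\le16\Delta/\ell$ and $r=O(\Delta^2n)$. So \eqref{eq:req} holds.

\emph{Step 2 (a sequence of auctions).}
Draw the entries of $d^0$ independently from $\pi_0$. Let $d^{j+1}=d^j+\xi^j$, where all entries of the vectors $\xi^j$ are independent Bernoulli$(\rho)$ variables. The entries of $d^j$ are independent with a common law $\pi_j$, and
\[
\pi_{j+1}(d)=(1-\rho)\pi_j(d)+\rho\,\pi_j(d-1).
\]
By induction every $\pi_j$ is admissible. For $0\le j\le k$ define
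\[
y_i^j=z^{d_i^j},\qquad b^j=z^{-j}y^j,\qquad R_j=\E\,p_{[n]}(b^j;A_{y^j,\lambda_j}).
\]
Note that $b^j\le e\,y^0$, so revenue at these bids never exceeds $3n$. With $G_j=\{i:\xi_i^j=0\}$, the profile $b^{j+1}$ is obtained from $b^j$ by multiplying the bids of $G_j$ by $1/z$.

\emph{Step 3 (revenue falls slowly).}
Fix $j<k$. Consider the probe with depths $d^j$, reference seats $G_j$, signal seats $[n]\setminus G_j$, and $\omega=\rho/(1-\rho)\le1/3$. Let $A^j$ be the switching solver that selects $(y^j,\lambda_j)$ on the report high and $(y^{j+1},\lambda_{j+1})$ on the report low.

Conditional on $d^j$, the high state of Lemma~\ref{lem:probe} holds with $\tilde d=d^j$ and $q_i=1-\rho$. Conditional on $d^{j+1}$, Bayes' rule shows that the low state holds with $\pi=\pi_j$, $\tilde d=d^{j+1}$, and
\[
q_i=\bigl(1+\omega\,\pi_j(\tilde d_i-1)/\pi_j(\tilde d_i)\bigr)^{-1}\ge1/2.
\]
By the choice of $r$ we have $Q\varphi\le4/n^2$. So in either case Lemma~\ref{lem:switch} lets us replace $A^j$ by the corresponding exact solver, at a cost of at most $12/n$ in expected payments. Applying group monotonicity to each realization of $A^j$ gives
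\begin{align}
R_{j+1}+\frac{12}n&\ge\E\,p_{[n]}(b^{j+1};A^j)\ge\E\,p_{G_j}(b^j;A^j)\label{eq:step}\\
&\ge\E\,p_{G_j}(b^j;A_{y^j,\lambda_j})-\frac{12}n=(1-\rho)R_j-\frac{12}n.\notag
\end{align}
The equality holds because $G_j$ is independent of $y^j$. Since $(1-1/k)^k\ge1/4$ and $k\le n$, we obtain $R_k\ge R_0/4-24$.

\emph{Step 4 (the endpoints).}
By \eqref{eq:rev}, $R_0\ge\lambda_0\E[b^0\cdot y^0]/C=nw_2/(8C)$. By feasibility and individual rationality,
\[
R_k\le\E\bigl[\lambda_k\,b^k\cdot y^k+h_0(b^k)\bigr]\le1+3\sigma nw_1+2r.
\]
Combining these bounds with Lemma~\ref{lem:moments} and Step~1,
\[
\frac1C=O\Bigl(\sigma\frac{w_1}{w_2}+\frac r{nw_2}\Bigr)=O\Bigl(\ell\sigma+\frac r{nz^L}\Bigr)=O(\Delta).
\]

Finally, suppose that instead of group monotonicity we assume that no payment falls when opponents lower their bids. Use the bids $b^j=y^j$. Passing from $b^j$ to $b^{j+1}$ now keeps the bids of $G_j$ fixed and lowers the others. So the second inequality in \eqref{eq:step} still holds, and the rest of the proof is unchanged.
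\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
By Lemma~\ref{lem:group}, $\M$ is group monotone. The revenue bound follows from \eqref{eq:rev} and Proposition~\ref{prop:chain}.

Now let $\M$ have welfare ratio $C\ge1$. Put $m=\lceil2C\rceil\le3C$ and $n'=\lfloor n/m\rfloor$. If $n'<3$, then $C>n/9$ and we are done. Otherwise $n'\ge n/(6C)$, and we build a mechanism $\M'$ for $n'$ seats.

Given $X$, $A$, and $b$ on $n'$ seats, form $m$ blocks of $n'$ seats each. Any remaining seats bid zero and can receive nothing. Use the feasible set
\[
X^{(m)}=\Bigl\{(x^1,\dots,x^m):x^s\in\mu_sX\text{ for some }\mu\ge0\text{ with }\textstyle\sum_s\mu_s=1\Bigr\}.
\]
Calling $A$ on each block and serving only the block with the best answer is an $\varepsilon$-solver for $X^{(m)}$. The mechanism $\M'$ runs $\M$ with this solver on the bids $(b,\dots,b)$. It then adds the allocations and the payments over the blocks. The resulting allocation lies in $X$ by convexity, and the payments are individually rational. So $\M'$ is a black-box mechanism with $mQ$ calls. It is group monotone, as we see by copying $G$ into every block.

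Let $R$ be the expected revenue of $\M'$ at $b$, and let $x^s$ be the expected allocation of block $s$. Fix $s$ and $\delta>0$. Consider the market that consists of this one auction, with values $(b,\dots,b)$. Give the buyers of block $s$ very large budgets. Give every other buyer a budget equal to her expected payment at these bids plus $\delta$. Then $\alpha=\mathbf 1$ is an equilibrium with $\LW\le b\cdot x^s+R+n\delta$, while $\OPT\ge h_X(b)$. Letting $\delta\to0$ yields
\[
b\cdot x^s+R\ge h_X(b)/C.
\]
Average over $s$ and use $\sum_sb\cdot x^s\le h_X(b)$. This gives $R\ge(1/C-1/m)h_X(b)\ge h_X(b)/(2C)$.

Thus Proposition~\ref{prop:chain} applies to $\M'$ with $2C$ in place of $C$. Since $n'\cdot mQ\le nQ$, it gives $2C=\Omega(\Gamma/\sqrt{6C})$. Hence $C=\Omega(\Gamma^{2/3})$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:fair}}
\begin{proof}
The vector $u/n$ lies in $X$ by convexity. Maintain a point $w\in X$, initially $0$, and let $f=\frac12(u/n+w)\in X$. Call the solver on $\beta_i=q_i/f_i$ and let $x'=A(\beta)$. If $\beta\cdot x'\le3$, return $f$. In that case $h_X(\beta)\le6$, as required.

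Otherwise replace $w$ by $w+s(x'-w)$, where $s=1/(16n^2)$, and repeat. The update multiplies $f_i$ by $1+\delta_i$, where $\delta_i=s(x_i'-w_i)/(2f_i)$. Since $|x_i'-w_i|\le2u_i$ and $f_i\ge u_i/(2n)$, we have $|\delta_i|\le1/(8n)$. Since $\beta\cdot w\le2\beta\cdot f=2$, we have $\sum_iq_i\delta_i\ge s/2$. Using $\ln(1+\delta_i)\ge\delta_i-\delta_i^2$, the potential $\sum_iq_i\ln(f_i/u_i)$ increases by at least $1/(32n^2)-1/(64n^2)=1/(64n^2)$. The potential stays in $[-\ln(2n),\ln2]$, so there are at most $64n^2\ln(4n)$ updates.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
The output is feasible and individually rational, and Lemma~\ref{lem:fair} bounds the number of calls.

\emph{Existence and uniqueness.}
We use Theorem~2, Lemma~1, and Corollary~1 of \citet{afiouni2026a}. They concern a mechanism that maximizes the total bid over a compact convex set $\mathcal Y$, with affine nonnegative valuations $v_a$, and charges bids. They state that an equilibrium exists for a suitable choice of maximizer, and that the multipliers of every equilibrium equal the unique solution of
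\[
\min_{0<\alpha\le\mathbf 1}\ \max_{x\in\mathcal Y}\sum_a\alpha_av_a(x)-\sum_aB_a\ln\alpha_a.
\]
The payments of $\M^\star$ are those of such a mechanism, with $\mathcal Y$ the product of the sets $\frac12Y$ over the auctions. The equilibrium conditions involve only payments, so these conclusions hold for $\M^\star$.

\emph{Revenue.}
Fix an auction and $x\in X$. By Lemma~\ref{lem:fair}, $\sum_ix_i/\bar x_i\le6n$. So for any $\tau>0$, at most $6n/\tau$ seats have $x_i>\tau\bar x_i$. Each of them has $b_ix_i\le2b_iu_i\le2h_Y(b)$. The other seats contribute at most $\tau\,b\cdot\bar x\le\tau h_Y(b)$ to $b\cdot x$. Taking $\tau=\sqrt{12n}$ gives $h_X(b)\le7\sqrt n\,h_Y(b)$. The auction earns $h_Y(b)/2$, so \eqref{eq:opt} gives the revenue bound.

\emph{Liquid welfare.}
Let $\tau=n^{1/3}$. We claim that for all $x\in X$ and $S\subseteq[n]$,
\begin{equation}\label{eq:free}
\sum_{i\in S}b_ix_i\le\tau\sum_{i\in S}b_ix_i^{\mathrm{free}}+18\tau\,h_Y(b).
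\end{equation}
If $b\cdot\bar x=0$, the left side is zero. Otherwise cover $S$ by three classes of seats.
\begin{itemize}
\item Seats with $x_i\le\tau x_i^{\mathrm{free}}$ are accounted for by the first term.
\item At most $6n/\tau^2=6\tau$ seats have $x_i>\tau^2\bar x_i$. They contribute at most $12\tau h_Y(b)$.
\item The remaining seats have $x_i>\tau x_i^{\mathrm{free}}$ and $x_i\le\tau^2\bar x_i$. By Lemma~\ref{lem:fair}, their total weight under $q_i=b_i\bar x_i/(b\cdot\bar x)$ is at most $6/\tau$. They contribute at most $\tau^2(6/\tau)\,b\cdot\bar x\le6\tau h_Y(b)$.
\end{itemize}
This proves \eqref{eq:free}. At an equilibrium, let $U=\{a:V_a<B_a\}$. These buyers underspend, so they bid their values. In each auction, apply \eqref{eq:free} to the seats held by $U$ and to an allocation that attains $\OPT$. Summing over auctions,
\[
\OPT\le\sum_{a\notin U}B_a+2\tau\sum_{a\in U}V_a+36\tau\,\Rev\le38\tau\,\LW,
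\]
because $\LW=\sum_{a\notin U}B_a+\sum_{a\in U}V_a$ and $\Rev\le\LW$.
\end{proof}

\subsection{Missing Proofs from Section~\ref{sec:hard}}

We prove Theorem~\ref{thm:hard} by building one market for each map $F$ as in Fact~\ref{fact:brouwer}. Asymptotic notation refers to $n\to\infty$ with $\varepsilon$ fixed, uniformly in $\M$ and $F$. Set
\begin{gather*}
N=\lceil n^{1/100}\rceil,\qquad K=N^4,\qquad H=N^5,\qquad\gamma=n^{-2},\\
t=N^{-8},\qquad\rho_{\mathrm{out}}=n^{-1/2}N^{-13},\qquad\rho_{\mathrm{in}}=n^{-1/2}N^{-18},\qquad r=\lceil n^{1/2}N^{36}\rceil.
\end{gather*}
Let $L$ be the least integer with $z^L\le N^{-11}$. Then $\sigma=O(\ell N^{-3})$ and $r/n=O(N^{-14})$, and \eqref{eq:req} holds. By Lemma~\ref{lem:moments}, $w_2=\Omega(N^{-11})$.

\subsubsection{A scale at which payments respond}

In the \emph{null experiment}, the seats have independent depths $d_i\sim\pi_0$ and independent uniform variables $J_i\in[0,1]$. We put $y_i=z^{d_i}$ and $b_i=J_iy_i$. Let
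\[
\Phi(\lambda)=\tfrac1n\,\E\,p_{[n]}(b;A_{y,\lambda})\in[0,w_1].
\]
By \eqref{eq:rev}, $\Phi(\lambda_0)\ge w_2/(16N)$. By feasibility and individual rationality,
\[
\Phi(\lambda_k)\le1/n+\sigma w_1+r/n=o(w_2/N).
\]
So there are consecutive terms $\lambda^+>\lambda^-$ of the sequence $(\lambda_j)$ such that
\begin{equation}\label{eq:D}
D:=\Phi(\lambda^+)-\Phi(\lambda^-)\ge\frac{w_2}{32Nk}\ge\frac{w_1}{N^2}.
\end{equation}
The last step uses Lemma~\ref{lem:moments} and $\ell k=o(N)$. Write $\Phi^-=\Phi(\lambda^-)$. None of these quantities depends on $F$.

\subsubsection{The market}

\paragraph{Buyers.}
There is a \emph{group} $(c,s)$ of $n^3$ buyers for each coordinate $c\in[N]$ and each $s\in[H]$. Each of its members has budget
\[
4w_1+T_s,\qquad\text{where }T_s=\Phi^-+(s-\tfrac12)D/H\in[0,w_1].
\]
There are also $n^3$ \emph{background} buyers, whose budgets are twice the total mass of auctions. For $j\in[K]$, \emph{copy} $j$ consists of the $N^2$ groups $(c,s)$ with $s\equiv j\pmod K$. A labeling of these groups as high or low \emph{encodes} the point $u\in[0,1]^N$ in which $u_c$ is the fraction of low labels among the copy's $N$ groups of coordinate $c$.

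\paragraph{Main auctions.}
For each $(c,j)\in[N]\times[K]$ there is a mass $n^2/(\rho_{\mathrm{out}}K)$ of auctions run by $\M$, distributed as follows. Each seat independently draws a depth $d_i\sim\pi_0$, a uniform $J_i\in[0,1]$, and a role. Its value is $J_iz^{d_i}$. The roles are:
\begin{itemize}
\item an \emph{input} seat of a group of copy $j$, with probability $\rho_{\mathrm{in}}$ for each such group;
\item an \emph{output} seat of a group $(c,s)$, with probability $\rho_{\mathrm{out}}$ for each $s\in[H]$;
\item a \emph{reference} seat, with the remaining probability $1-\bar\rho$.
\end{itemize}
Here $\bar\rho=N^2\rho_{\mathrm{in}}+H\rho_{\mathrm{out}}\le2n^{-1/2}N^{-8}$. The seats of each group are filled by sampling its members uniformly without replacement. Reference seats are filled from the background buyers in the same way. Finally, the auction draws an independent uniform $\zeta\in[0,1]$.

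The feasible set is $X_{\bar y,\lambda^+}$, where $\bar y_i=z^{d_i}$. The solver is a switching solver with one probe for each group of copy $j$. That probe compares the group's input seats with the reference seats and uses $\omega=\rho_{\mathrm{in}}/(1-\bar\rho)$. Let $u$ be the point encoded by the reports. The solver selects
\[
y_i'=\begin{cases}z^{d_i+1}&\text{if $i$ is an input seat of a group reported low},\\z^{d_i}&\text{otherwise},\end{cases}
\qquad
\lambda'=\begin{cases}\lambda^+&\text{if }\zeta\le F_c(u),\\\lambda^-&\text{otherwise}.\end{cases}
\]
This is the only place where $F$ appears, and one solver call needs one evaluation of $F$.

\paragraph{Side auctions.}
Each group member has her own mass $4w_1$ of single-item first-price auctions, in which her value is $1$. Her rival is a fixed background buyer whose value is uniform on $[(1-\gamma)z,z]$.

\subsubsection{Spending at an approximate equilibrium}

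A seat pays at most $z^{d_i}$, and a given member of a group holds a given seat of that group with probability $n^{-3}$. So at any multipliers, a group member spends at most $w_1$ on output seats. On input seats she spends at most
\[
\frac{N\rho_{\mathrm{in}}}{K\rho_{\mathrm{out}}}\,w_1=N^{-8}w_1.
\]

Fix a $\gamma$-approximate equilibrium $\alpha$. Background buyers spend at most half of their budgets, so their multipliers are at least $1-\gamma$. A group member with multiplier below $(1-2\gamma)z$ would lose all her side auctions and spend at most $2w_1$. This is at most half of her budget, which contradicts the equilibrium conditions. Hence all multipliers are at least $(1-2\gamma)z\ge1-2t$.

Call a group \emph{high} if all its multipliers are at least $1-\gamma$, and \emph{low} if all are at most $z$. Call copy $j$ \emph{pure} if each of its groups is high or low. In that case let $u^j$ be the point it encodes.

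\begin{lemma}\label{lem:spend}
There are numbers $S_{c,j}\in[0,w_1]$ with the following properties.
\begin{enumerate}
\item Every member of every group $(c,s)$ spends $S_c+O(w_1N^{-8})$ in the main auctions, where $S_c=\frac1K\sum_jS_{c,j}$.
\item If copy $j$ is pure, then $S_{c,j}=\Phi^-+D\,F_c(u^j)+O(w_1N^{-8})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $(c,j)$ and a member $a$ of a group $(c,s)$. By the choice of mass, her spending on output seats of the auctions $(c,j)$ is
\[
\frac1K\cdot\frac1n\sum_{i=1}^n\E\bigl[p_i\mid\text{$i$ is an output seat held by $a$}\bigr].
\]
Fix $i$. We modify this conditional experiment in several steps, always conditioning also on $d_i$. Since $p_i\le z^{d_i}$, a step with total variation distance $\delta$ for every $d_i$ changes the expected payment of seat $i$ by at most $\delta w_1$. The solver does not depend on the variables $J_1,\dots,J_n$. So raising the multiplier in one seat from $\alpha'$ to $\alpha''$ has total variation distance at most $1-\alpha'/\alpha''$.

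\emph{Part 1.}
Fill the other seats by sampling with replacement, at distance at most $n^2/n^3$. Then set the multiplier in seat $i$ to $1$, at distance at most $2t$. Let $S_{c,j}$ be the expected payment of seat $i$ in the resulting experiment, averaged over $i$. The solver treats all output seats alike, so $S_{c,j}$ depends on neither $a$ nor $s$. Summing over $j$ and adding the spending on input seats proves part~1.

\emph{Part 2.}
Suppose copy $j$ is pure. Set the multipliers to $1$ in reference seats and in input seats of high groups, and to $z$ in input seats of low groups. This has distance at most $2n\gamma$.

For each seat $i'$, let $\tilde d_{i'}=d_{i'}+1$ if it is an input seat of a low group, and $\tilde d_{i'}=d_{i'}$ otherwise. Put $y_{i'}=z^{\tilde d_{i'}}$ and write the seat's bid as $\tilde J_{i'}y_{i'}$. Call $(\tilde d_{i'},\tilde J_{i'})\in\mathbb Z_{\ge0}\times[0,1]$ the \emph{view} of the seat. The seats are independent. Given its role, the view of a seat $i'\ne i$ has the following density relative to the null law $\pi_0\otimes\mathrm{Unif}[0,1]$:
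\begin{itemize}
\item $1$ for a reference seat or an input seat of a high group;
\item $\pi_0(\tilde d_{i'}-1)/\pi_0(\tilde d_{i'})\le2$ for an input seat of a low group;
\item at most $1/(1-2t)\le2$ for an output seat.
\end{itemize}
Its overall relative density therefore lies in $[1-\bar\rho,1+\bar\rho]$. The view of seat $i$ has exactly the null law.

Condition on all views and on $\zeta$. By Bayes' rule, a seat $i'\ne i$ is a reference seat with probability $q_{i'}\ge(1-\bar\rho)/(1+\bar\rho)\ge1/2$. It is an input seat of a given high group with probability $\omega q_{i'}$, and of a given low group with probability $\omega q_{i'}\pi_0(\tilde d_{i'}-1)/\pi_0(\tilde d_{i'})$. Taking $q_i=0$, each probe satisfies the hypotheses of Lemma~\ref{lem:probe} in the state of its group. Correct reports select $(y,\lambda)$, where $\lambda=\lambda^+$ if $\zeta\le F_c(u^j)$ and $\lambda=\lambda^-$ otherwise. Since $g^2\omega r\ge N^2/(4\ell^2)$ and $Q\le2^N$, we have $N^2Q\varphi\le1/n$. By Lemma~\ref{lem:switch}, we may replace the solver by $A_{y,\lambda}$ at distance at most $1/n$.

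The run now depends only on the views, on $\zeta$, and on the coins of $\M$. Each view has $\chi^2$-divergence, and hence Kullback--Leibler divergence, at most $\bar\rho^2$ from the null law. By Pinsker's inequality, replacing the other $n-1$ views by null views has distance at most $\bar\rho\sqrt n\le2N^{-8}$. This is the null experiment, with $\lambda=\lambda^+$ with probability $F_c(u^j)$ and $\lambda=\lambda^-$ otherwise. Averaged over $i$, the expected payment is $\Phi^-+D\,F_c(u^j)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:hard}}
\begin{proof}
\emph{Part 1.}
There are $(NH+1)n^3\le n^4$ buyers. The bounds on values, budgets, and mass follow from the construction and from $w_1=\Omega(N^{-11})$.

On the box where all multipliers lie in $[1/2,1]$, spending is continuous. For the main auctions this follows from the total variation bound in the proof of Lemma~\ref{lem:spend}. For the side auctions it holds because the rival's value has no atoms. By Brouwer's theorem, the map that sends $\alpha$ to the projection of $\alpha+B-P(\alpha)$ onto the box has a fixed point. There the background buyers have multiplier $1$. A group member with multiplier $1/2$ would lose her side auctions and underspend, so no coordinate of the fixed point equals $1/2$. It is therefore a pacing equilibrium.

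\emph{Part 2.}
Let $\alpha$ be a $\gamma$-approximate equilibrium. By \eqref{eq:D}, $D/H\ge w_1N^{-7}$. The error in Lemma~\ref{lem:spend} and the quantities $tw_1$ and $\gamma w_1$ are all $o(D/H)$. Consider a member of group $(c,s)$, whose budget is $4w_1+T_s\le5w_1$.
\begin{itemize}
\item Suppose $S_c\le T_s-D/(4H)$. She spends at most $4w_1$ in her side auctions, so in total she spends at most $1-\gamma$ times her budget. Hence the group is high.
\item Suppose $S_c\ge T_s+D/(4H)$. With a multiplier above $z$ she would win all her side auctions and pay at least $4w_1(1-t)$ for them. Her total would exceed $1+\gamma$ times her budget. Hence the group is low.
\end{itemize}
Let $\tilde u_c=(S_c-\Phi^-)/D$, and let $u$ be the projection of $\tilde u$ onto $[0,1]^N$. We have shown that group $(c,s)$ is low for $s\le H\tilde u_c+\frac14$ and high for $s\ge H\tilde u_c+\frac34$. So for each $c$, at most one group is neither high nor low, and the low groups form an initial segment of $[H]$ whose length is within $1$ of $Hu_c$. It follows that at most $N$ of the $K$ copies are impure, and that $\|u^j-u\|_\infty\le2/N$ for every pure copy $j$.

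Now $\tilde u_c$ is the average of $(S_{c,j}-\Phi^-)/D$ over $j$. For a pure copy this term is $F_c(u^j)+O(N^{-6})=F_c(u)+O(1/N)$, by Lemma~\ref{lem:spend}, \eqref{eq:D}, and the Lipschitz bound on $F$. For an impure copy its absolute value is at most $w_1/D\le N^2$, and the impure copies are at most an $N^{-3}$ fraction. Thus $\|\tilde u-F(u)\|_\infty=O(1/N)$. Since $F(u)\in[0,1]^N$, the same bound holds for $\|u-F(u)\|_\infty$. Therefore
\[
\|u^j-F(u^j)\|_\infty=O(1/N)\le\varepsilon_0\qquad\text{for every pure copy }j.
\]

A pure copy and its point $u^j$ can be read from $\alpha$ without evaluating $F$. Each solver call can be answered with one evaluation of $F$, and nothing else in the market depends on $F$. An algorithm that finds approximate equilibria thus finds $\varepsilon_0$-fixed points with the same success probability and no more evaluations than solver calls. By Fact~\ref{fact:brouwer}, it makes $2^{\Omega(N)}$ calls.
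\end{proof}

\end{document}
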